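# Data-driven Chance Constraints with Moment and Density Information: Exact Reformulation, and Convexity in the Gaussian Kullback–Leibler Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-driven chance constraint (DCC) has to hold for all distributions in a confidence set. Jiang and Guan proved that a DCC over a $\phi$-divergence ball is a classical chance constraint with a perturbed risk level. They treated moment information separately. In this paper, we impose both kinds of information at once. We first extend their theorem: for superlinear $\phi$, under a Slater condition and an integrability condition, the DCC holds if and only if some member of an explicit family of classical chance constraints holds. The feasible set is thus a union, and it can be nonconvex. Our main result is that it is convex when the divergence is Kullback–Leibler, the nominal distribution is normal, and the uncertain constraints are jointly convex in the decision and the random vector. This covers joint linear constraints with right-hand side uncertainty. It holds for every dimension, number of constraints, risk level and radius, and for every restriction on the mean and covariance matrix. Convexity can fail for a uniform nominal distribution, and for the $\chi^2$ divergence at risk levels above $1/2$.

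*Key words:* stochastic optimization; joint chance constraints; $\phi$-divergence; convexity; localization

# 1 Introduction

## 1.1 Motivation and Literature Review

A decision $x\in\mathbb R^n$ is often acceptable only if a random vector $\xi\in\mathbb R^K$ falls in a safe set $C(x)$ with high probability. Historical data locate the distribution of $\xi$ only within a confidence set $\mathcal D$. This leads to the data-driven chance constraint (DCC)

$$\inf_{\mathbb P\in\mathcal D}\mathbb P\{\xi\in C(x)\}\ge 1-\alpha, \tag{1}$$

where $\alpha\in(0,1)$ is the risk level. A basic example is the joint DCC with right-hand side uncertainty, in which $C(x)=\{\xi:\bar A\xi\le \bar b(x)\}$ for a fixed matrix $\bar A$ and an affine map $\bar b$.

Jiang and Guan [9] study two confidence sets. For the moment-based set of Delage and Ye [3], they reformulate single DCCs as linear matrix inequalities and joint DCCs as bilinear ones. Their main result [9, Theorem 2] concerns a $\phi$-divergence ball of radius $d$ around a nominal distribution $\mathbb P_0$. If $\phi$ is superlinear or $\mathbb P_0$ has a positive density, it turns (1) into $\mathbb P_0\{C(x)\}\ge1-\max\{\alpha',0\}$, where

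$$1-\alpha'=\inf_{z>0,\;z_0}\ \frac{\phi^*(z_0+z)-z_0-\alpha z+d}{\phi^*(z_0+z)-\phi^*(z_0)} \tag{2}$$

and the denominator is required to be positive and finite. Hu, Hong and So [8] obtain a similar reduction, and Shapiro [17] extends it to law invariant sets. By Prékopa's theorem [16], the reduction gives a convex feasible set under right-hand side uncertainty whenever $\mathbb P_0$ is log-concave. Kullback–Leibler (KL) balls around normal distributions are a common choice; see Wolf and McMahon [18] for a recent application.

For moment information alone, exact reformulations of single DCCs are given by El Ghaoui et al. [4] and Zymler et al. [21]. Hanasusanto et al. [7] treat joint DCCs under positively homogeneous dispersion bounds. Xie and Ahmed [19] prove convexity when there is one uncertain constraint or one moment constraint, or under linearity or homogeneity assumptions. Surveys are given in [12, 13].

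These results do not cover a confidence set that bounds both a divergence and the first two moments. Such a set is not law invariant in general, so the worst-case probability of an event is no longer determined by its nominal probability. We prove the following.

1. For superlinear $\phi$ and under two regularity conditions, the DCC is equivalent to a classical chance constraint in which both the distribution and the risk level are perturbed, with the perturbation as an extra variable (Theorem 1). Formula (2) is the case of zero moment multipliers. The proof is a duality argument in the manner of [1, 9].
2. For the KL divergence and a normal $\mathbb P_0$, the DCC has a convex feasible set whenever $\{(x,\xi):\xi\in C(x)\}$ is closed and convex (Theorem 2). There is no restriction on $K$, $\alpha$, $d$ or the admissible means and covariance matrices. This is our main result. To our knowledge, it is the first convexity theorem for joint DCCs under simultaneous divergence and mean-covariance constraints.
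3. In contrast to the case of a divergence ball alone, Theorem 2 extends neither to all log-concave $\mathbb P_0$ nor to all $\phi$ (Proposition 3).

The proof of Theorem 2 reduces the problem to one-dimensional normal distributions. This kind of reduction is due to others. It follows the localization lemma of Lovász and Simonovits [14] and Eldan's stochastic localization [5]. Klartag [10] decomposes a Gaussian measure into lower-dimensional ones, and Eldan, Koehler and Zeitouni [6] obtain rank-one decompositions that preserve one integral; see also [11, Section 4.2]. We include a direct proof of the version we need. The new ingredients are Lemma 2 and Proposition 2.

## 1.2 Model Settings and Confidence Sets

Given $\mu\in\mathbb R^K$, $\Lambda\succ0$ and $\gamma_1,\gamma_2>0$, the moment-based confidence set is

$$\mathcal D_1=\left\{\mathbb P:\ (\mathbb E_{\mathbb P}[\xi]-\mu)^\top\Lambda^{-1}(\mathbb E_{\mathbb P}[\xi]-\mu)\le\gamma_1,\ \ \mathbb E_{\mathbb P}[(\xi-\mu)(\xi-\mu)^\top]\preceq\gamma_2\Lambda\right\}.$$

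Let $\mathbb P_0$ have a Lebesgue density and finite second moments, and write $\mathbb E_0$ for its expectation. Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite on $(0,\infty)$, with $\phi(1)=0$. We assume throughout that $\phi$ is *superlinear*, that is, $\phi(t)/t\to\infty$. The density-based and the combined confidence sets are

$$\mathcal D_2=\{\mathbb P\ll\mathbb P_0:\ \mathbb E_0[\phi(d\mathbb P/d\mathbb P_0)]\le d\},\qquad \mathcal D_3=\mathcal D_1\cap\mathcal D_2 .$$

The conjugate $\phi^*(s)=\sup_{t\ge0}\{st-\phi(t)\}$ is finite and nondecreasing, and $\phi^*(s)\ge s$. The choice $\phi(t)=t\log t-t+1$ gives the divergence $\mathrm{KL}(\mathbb P\|\mathbb P_0)$.

Section 2 reformulates the DCC under $\mathcal D_3$, Section 3 studies its convexity, and Section 4 concludes.

**Notation.** We write $I_A$ for the indicator of a set $A$, $A^c$ for its complement, $\|p\|_\Lambda=\sqrt{p^\top\Lambda p}$, and $\Lambda\cdot H=\operatorname{tr}(\Lambda H)$. The standard normal density on $\mathbb R$ is $\rho$. Normal distributions $\mathcal N(m,\Sigma)$ are nondegenerate unless stated otherwise. The space of polynomials of degree at most two is $\mathcal Q$. For a normal distribution $G$, the set $\mathcal Q(G)=\{u\in\mathcal Q:\int e^u\,dG<\infty\}$ is open in $\mathcal Q$. Indeed, it consists of those $u$ for which $u$ plus the log-density of $G$ has a negative definite Hessian.

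# 2 DCC with Moment- and Density-based Confidence Set

## 2.1 Construction of Confidence Set

If $\mathcal D_1$ and $\mathcal D_2$ have confidence levels $1-\beta_1$ and $1-\beta_2$, then $\mathcal D_3$ has level at least $1-\beta_1-\beta_2$. The intersection can certify decisions about which neither set alone gives any guarantee.

**Proposition 1** *Let $\alpha\in(0,1)$ and $\gamma_2\ge1$. Use the KL divergence with $\mathbb P_0=\mathcal N(0,I)$, $\mu=0$ and $\Lambda=I$. There are $K$, $d$ and a box $C\subset\mathbb R^K$ such that*

$$\inf_{\mathbb P\in\mathcal D_1}\mathbb P\{C\}=\inf_{\mathbb P\in\mathcal D_2}\mathbb P\{C\}=0,\qquad \inf_{\mathbb P\in\mathcal D_3}\mathbb P\{C\}\ge1-\alpha.$$

*Proof:* Let $b=\sqrt{2\gamma_2/\alpha}$ and $K>b^2$. Put $A_1=\{|\xi_1|>b\}$, $A_2=\{\max_{k\ge2}|\xi_k|>\sqrt K/2\}$, $C=(A_1\cup A_2)^c$ and $d=-\log\mathbb P_0\{A_1\}$. The uniform distribution on the $2K$ points $\pm\sqrt K e_k$ lies in $\mathcal D_1$, and $\mathbb P_0\{\cdot\mid A_1\}$ lies in $\mathcal D_2$. Both vanish on $C$.

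For $\mathbb P\in\mathcal D_3$, Markov's inequality gives $\mathbb P\{A_1\}\le\alpha/2$. The data processing inequality gives $\mathbb P\{A_2\}\log(1/\mathbb P_0\{A_2\})\le d+\log2$. Since $\mathbb P_0\{A_2\}\le2Ke^{-K/8}$ and $d$ does not depend on $K$, we have $\mathbb P\{A_2\}\le\alpha/2$ for large $K$. ∎

## 2.2 Reformulation of DCC

The reformulation uses two conditions.

- **(A1)** Some distribution satisfies the three inequalities defining $\mathcal D_3$ strictly.
- **(A2)** $\mathbb E_0[\phi^*(c+c\|\xi\|)]<\infty$ for all $c>0$.

Condition (A1) holds if $\mathbb P_0$ has mean $\mu$ and covariance matrix $\Lambda$, with $\gamma_2>1$ and $d>0$. Condition (A2) holds if $\mathbb P_0$ has bounded support. It also holds for the KL and $\chi^2$ divergences if $\mathbb P_0$ is normal or a kernel density estimate with normal kernel.

For $\theta=(z,z_0,p,H)$ with $z>0$, $z_0\in\mathbb R$, $p\in\mathbb R^K$ and $H\succeq0$, define

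$$u_\theta(\xi)=z_0+p^\top(\xi-\mu)-(\xi-\mu)^\top H(\xi-\mu),\qquad \sigma_\theta=\sqrt{\gamma_1}\,\|p\|_\Lambda+\gamma_2\,\Lambda\cdot H .$$

Under (A2), $Z_\theta=\mathbb E_0[\phi^*(u_\theta+z)-\phi^*(u_\theta)]$ is finite. Let $\Theta$ be the set of $\theta$ with $Z_\theta>0$. For $\theta\in\Theta$, define a perturbed distribution and a perturbed risk level by

$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=\frac{\phi^*(u_\theta+z)-\phi^*(u_\theta)}{Z_\theta},\qquad \alpha_\theta=\frac{\alpha z+z_0-\sigma_\theta-d-\mathbb E_0[\phi^*(u_\theta)]}{Z_\theta}.$$

**Theorem 1** *Let $\phi$ be superlinear and assume (A1) and (A2). For every Borel set $C$, the DCC $\inf_{\mathbb P\in\mathcal D_3}\mathbb P\{C\}\ge1-\alpha$ holds if and only if*

$$\mathbb P_\theta\{C\}\ge1-\alpha_\theta\quad\text{for some }\theta\in\Theta. \tag{3}$$

*Proof:* Let $A=C^c$ and $V=\sup_{\mathbb P\in\mathcal D_3}\mathbb P\{A\}$. For $\theta\in\Theta$, the inequality in (3) is equivalent to

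$$\mathbb E_0[\phi^*(u_\theta+zI_A)]-z_0+\sigma_\theta+d\le\alpha z. \tag{4}$$

First, suppose that (4) holds for some $\theta$, not necessarily in $\Theta$. Let $\mathbb P\in\mathcal D_3$ and $\ell=d\mathbb P/d\mathbb P_0$. The moment constraints give $\mathbb E_{\mathbb P}[u_\theta]\ge z_0-\sigma_\theta$. Integrating $(u_\theta+zI_A)\ell-\phi(\ell)\le\phi^*(u_\theta+zI_A)$ then gives $\mathbb P\{A\}\le\alpha$. This also shows that (4) forces $\theta\in\Theta$: if $Z_\theta=0$, then (4) would hold for $A=\mathbb R^K$ as well, giving $1\le\alpha$.

Second, suppose that $V\le\alpha$. Let $\mathcal F$ be the convex set of functions $\ell\ge0$ for which $\mathbb E_0[(1+\|\xi\|^2)\ell]$ and $\mathbb E_0[\phi(\ell)]$ are finite. Then $V$ is the supremum of $\mathbb E_0[I_A\ell]$ over $\mathcal F$, subject to $\mathbb E_0[\ell]=1$ and three finite-dimensional convex inequalities. The inequalities have a Slater point by (A1), and $1$ is interior to $\{\mathbb E_0[\ell]:\ell\in\mathcal F\}$. Lagrange duality therefore provides multipliers $\eta\ge0$, $z_0$, $p$ and $H\succeq0$ such that

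$$\mathbb E_0[(I_A+u)\ell-\eta\phi(\ell)]-z_0+\sigma+\eta d\le V,\qquad\forall\ell\in\mathcal F, \tag{5}$$

where $u$ and $\sigma$ are formed from $(z_0,p,H)$ as above. We claim that (5) holds with some $\eta>0$ and with $\alpha$ in place of $V$.

**Case 1.** If $V<\alpha$, we add $(\alpha-V)/d$ to $\eta$ and use $\phi\ge0$.

**Case 2.** If $V=\alpha$, suppose that $\eta=0$. Taking $\ell=1+kI_B$ in (5), with $B=\{I_A+u>0\}$ and $k\to\infty$, shows that $g:=-(I_A+u)\ge0$ almost surely. Taking constants $\ell\downarrow0$ shows that $\sigma-z_0\le\alpha$. Hence $\mathbb E_{\mathbb P}[g]\le\alpha-\mathbb P\{A\}$ on $\mathcal D_3$, and so $\inf_{\mathcal D_3}\mathbb E_{\mathbb P}[g]=0$.

If $u$ is not constant, then $g>0$ almost surely because $\mathbb P_0$ has a density. The densities in $\mathcal D_2$ are uniformly integrable by superlinearity, so $\inf_{\mathcal D_2}\mathbb E_{\mathbb P}[g]>0$, a contradiction. If $u$ is constant, then $\sigma=0$. Since $\mathbb P_0\{A\}>0$, we get $1\le-z_0\le\alpha$, again a contradiction.

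Now divide the resulting inequality by $\eta$, set $z=1/\eta$, and rescale $(z_0,p,H)$ by $1/\eta$. Choose $\ell(\xi)$ to maximize the integrand over a finite set of positive rationals containing $1$. As this set increases to all positive rationals, monotone convergence gives (4). ∎

**Remark 1** For $p=0$ and $H=0$, we have $\mathbb P_\theta=\mathbb P_0$, and $1-\alpha_\theta$ is the fraction in (2). For the KL divergence, $\mathbb P_\theta$ is proportional to $e^{u_\theta}\mathbb P_0$, which is normal if $\mathbb P_0$ is. Under right-hand side uncertainty, each $\theta$ then gives a convex set of decisions by Prékopa's theorem. The DCC is the *union* of these sets, so its convexity needs a different argument.

# 3 Convexity of the Joint DCCs

In Section 3.1, we prove an inequality for normal distributions outside convex sets. We deduce the main result in Section 3.2 and discuss its consequences and limits in Section 3.3.

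## 3.1 An Inequality for Normal Distributions

We need three lemmas. The first is standard in the theory of exponential families (cf. Csiszár [2]).

**Lemma 1** *Let $\nu$ be a finite measure, $\mathcal L\subset L^1(\nu)$ a finite-dimensional subspace, and $\pi$ a linear functional on $\mathcal L$. Suppose that $\pi(w)<0$ for every nonzero $w\in\mathcal L$ with $w\le0$. Then $w\mapsto\int e^w\,d\nu-\pi(w)$ has compact sublevel sets, and hence a minimizer.*

*Proof:* The function is convex, lower semicontinuous by Fatou's lemma, and finite at $0$. It therefore suffices to show that it tends to $+\infty$ along each ray $\{kw:k\ge0\}$ with $w\ne0$. If $\nu\{w>0\}>0$, the integral grows at least exponentially. Otherwise $-k\pi(w)\to+\infty$. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 2** *Let $l<r$ be real numbers and $Q=r/\rho(r)-l/\rho(l)$. Then $Q>0$, and every nonzero polynomial $w$ of degree at most two satisfies*

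$$\big(w(r)-w(l)\big)^2<Q\int_{[l,r]^c}w^2\rho\,dy .$$

**Lemma 3** *Let $g,h:\mathbb R^K\to\mathbb R$ be lower semicontinuous, with $|g|,|h|\le ce^{\kappa\|\xi\|^2}$ for some $c>0$ and $0\le\kappa<1/2$. Suppose that both have positive integrals under $\mathcal N(0,I)$. Then both have positive integrals under some possibly degenerate $\mathcal N(m,\Sigma)$ with $\Sigma\preceq I$ and $\operatorname{rank}\Sigma\le1$.*

**Proposition 2** *Let $G$ be a normal distribution on $\mathbb R^K$ and $\tau\in(0,1)$. Let $C_0,C_1,C$ be closed convex sets with $(1-\tau)C_0+\tau C_1\subseteq C$. Then there is $j\in\{0,1\}$ such that*

$$\int_{C_j^c}e^u\,dG\ \ge\ \int_{C^c}(1+u)\,dG,\qquad\forall u\in\mathcal Q(G). \tag{6}$$

*Proof:* Suppose not. Then there are $u_0,u_1\in\mathcal Q(G)$ such that both functions

$$h_j=(1+u_j)I_{C^c}-e^{u_j}I_{C_j^c},\qquad j=0,1,$$

have positive integrals under $G$. Since $e^u\ge1+u$, the function $h_j$ can be positive only on $C_j\setminus C$.

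**Case 1: $K=1$.** Intersecting the three sets with a large compact interval preserves the inclusion and the two strict inequalities. We may thus assume that they are compact intervals, necessarily of positive length. Let $J_t=(1-t)C_0+tC_1$ for $t\in[0,1]$, and define

$$\Gamma(t,u)=\int_{J_t^c}e^u\,dG-\int_{C^c}(1+u)\,dG,\qquad \Psi(t)=\inf_{u\in\mathcal Q}\Gamma(t,u).$$

Because $J_t$ is bounded, $\Gamma(t,u)$ is finite exactly when $u\in\mathcal Q(G)$, and it is smooth there. We have $\Psi(0)<0$ and $\Psi(1)<0$, whereas $J_\tau\subseteq C$ gives $\Psi(\tau)\ge0$. In particular, $C_0\ne C_1$. The function $\Psi$ is upper semicontinuous and at most $1$. It therefore attains a nonnegative maximum at some $t^*\in(0,1)$.

We show that $\Gamma(t^*,\cdot)$ has a minimizer. Let $w\in\mathcal Q$ be nonzero, with $w\le0$ on $J_{t^*}^c$. Then $w<0$ almost everywhere on that set. If $\int_{C^c}w\,dG\ge0$, we would have $\limsup_{k\to\infty}\Gamma(t^*,kw)\le-G\{C^c\}<0$, contradicting $\Psi(t^*)\ge0$. Hence Lemma 1 applies and gives a minimizer $u^*$.

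The function $\Gamma$ is convex in $u$, with positive definite Hessian. By the implicit function theorem, $\Psi$ is smooth near $t^*$, and

$$\Psi'(t^*)=\Gamma_t,\qquad \Psi''(t^*)=\min_{w\in\mathcal Q}\big\{\Gamma_{tt}+2\Gamma_{tu}[w]+\Gamma_{uu}[w,w]\big\},$$

where the derivatives are taken at $(t^*,u^*)$. After an increasing affine change of variable, the measure $e^{u^*}G$ has density $k\rho$ for some $k>0$. In the new variable, write $J_{t^*}=[l,r]$, and let $\dot l,\dot r$ be the constant velocities of the endpoints of $J_t$.

The condition $\Psi'(t^*)=0$ says that $\rho(r)\dot r=\rho(l)\dot l$. Call this number $\varepsilon$. It is nonzero because $C_0\ne C_1$. Using $\rho'(y)=-y\rho(y)$, we obtain

$$\Psi''(t^*)=k\min_{w\in\mathcal Q}\Big\{\varepsilon^2Q-2\varepsilon\big(w(r)-w(l)\big)+\int_{[l,r]^c}w^2\rho\,dy\Big\}.$$

This is positive by Lemma 2, which contradicts the maximality of $t^*$.

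**Case 2: $K>1$.** After an affine change of variables, $G=\mathcal N(0,I)$. Since $u_j\in\mathcal Q(G)$, the functions $e^{u_j}$ and $h_j$ satisfy the growth bound of Lemma 3. The lower semicontinuous envelope of $h_j$ is at most $h_j$, and equals it outside the null set $\partial C\cup\partial C_j$. Lemma 3, applied to the two envelopes, gives $G'=\mathcal N(m,\Sigma)$ with $\Sigma\preceq I$, $\operatorname{rank}\Sigma\le1$ and $\int h_j\,dG'>0$ for both $j$.

If $\Sigma=0$, then $m\in(C_0\cap C_1)\setminus C$, which is impossible. Otherwise, restrict the sets and polynomials to the line supporting $G'$. The inclusion persists, and each $e^{u_j}$ is $G'$-integrable because $\Sigma\preceq I$. This contradicts Case 1. ∎

## 3.2 The Convexity Theorem

**Theorem 2** *Let $\mathbb P_0$ be a normal distribution on $\mathbb R^K$, let $0\le d<\infty$, and let $\mathcal M$ be any set of pairs of a mean vector and a covariance matrix. Define*

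$$\mathcal D=\big\{\mathbb P:\ \mathrm{KL}(\mathbb P\|\mathbb P_0)\le d,\ \ (\mathbb E_{\mathbb P}[\xi],\operatorname{cov}_{\mathbb P}(\xi))\in\mathcal M\big\}.$$

*Suppose that $\{(x,\xi):\xi\in C(x)\}$ is closed and convex. Then, for every $\alpha\in(0,1)$, the set of $x$ satisfying the DCC (1) is convex.*

*In particular, for the KL divergence and a normal $\mathbb P_0$, every joint DCC with right-hand side uncertainty under $\mathcal D_3$ has a convex feasible set.*

*Proof:* Let $x=(1-\tau)x_0+\tau x_1$ with $\tau\in(0,1)$, and suppose that $x$ is infeasible. We show that $x_0$ or $x_1$ is infeasible. Put $C=C(x)$, $C_j=C(x_j)$, $A=C^c$ and $A_j=C_j^c$, so that $(1-\tau)C_0+\tau C_1\subseteq C$. Choose $\mathbb P\in\mathcal D$ with $\mathbb P\{A\}>\alpha$. This distribution has a density, and hence a nonsingular covariance matrix.

If $C$ is a Lebesgue null set, then so is some $C_j$, and $\mathbb P\{A_j\}=1$. We may therefore assume that $C$ has positive volume.

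**Step 1: a normal distribution adapted to $x$.** Let $\hat{\mathbb P}$ be the normal distribution with the same first two moments as $\mathbb P$. Since $\log(d\hat{\mathbb P}/d\mathbb P_0)\in\mathcal Q$,

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\mathrm{KL}(\mathbb P\|\hat{\mathbb P})+\mathrm{KL}(\hat{\mathbb P}\|\mathbb P_0).$$

Thus $\hat{\mathbb P}$ and its mixtures with $\mathbb P$ belong to $\mathcal D$. Mixing in a small amount of $\hat{\mathbb P}$, we may assume that $\mathbb P$ has a positive density. Then $\beta:=\mathbb P\{A\}$ lies in $(\alpha,1)$.

Apply Lemma 1 with $\nu=\mathbb P_0$, $\mathcal L=\mathcal Q+\mathbb RI_A$ and $\pi=\mathbb E_{\mathbb P}$. The minimizer $w^*=u^*+\lambda^*I_A$ lies in the open set $\mathcal Q(\mathbb P_0)+\mathbb RI_A$. By the first-order conditions, the measure $\mathbb P^*=e^{w^*}\mathbb P_0$ integrates every function in $\mathcal L$ as $\mathbb P$ does. So $\mathbb P^*$ is a probability distribution with the same first two moments as $\mathbb P$, and $\mathbb P^*\{A\}=\beta$. Moreover,

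$$\mathrm{KL}(\mathbb P^*\|\mathbb P_0)=\mathbb E_{\mathbb P}[w^*]=\mathrm{KL}(\mathbb P\|\mathbb P_0)-\mathrm{KL}(\mathbb P\|\mathbb P^*)\le d .$$

Let $G$ be the normal distribution proportional to $e^{u^*}\mathbb P_0$, and let $q=G\{A\}\in(0,1)$. Then

$$\mathbb P^*=\beta\,G\{\cdot\mid A\}+(1-\beta)\,G\{\cdot\mid C\},\qquad \mathrm{KL}(\mathbb P^*\|G)=\beta\log\frac\beta q+(1-\beta)\log\frac{1-\beta}{1-q}.$$

**Step 2: a bound at one endpoint.** Let $j$ be the index given by Proposition 2 for this $G$. For $u\in\mathcal Q(G)$, let $u_A$ and $u_C$ be the conditional means of $u$ under $G$ on $A$ and on $C$. Inequality (6) applied to $u-u_A$, and Jensen's inequality, give

$$\int_{A_j}e^u\,dG\ge qe^{u_A},\qquad \int e^u\,dG\ge qe^{u_A}+(1-q)e^{u_C}.$$

Let $\lambda\ge0$. We multiply the first inequality by $e^\lambda-1$, add the second, and use concavity of the logarithm:

$$\log\int e^{u+\lambda I_{A_j}}\,dG\ \ge\ \log\big(qe^{\lambda+u_A}+(1-q)e^{u_C}\big)\ \ge\ \mathbb E_{\mathbb P^*}[u]+\lambda\beta-\mathrm{KL}(\mathbb P^*\|G). \tag{7}$$

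**Step 3: a violating distribution at that endpoint.** Fix $\beta'\in(\alpha,\beta)$, and consider

$$F(u,\lambda)=\int e^{u+\lambda I_{A_j}}\,dG-\mathbb E_{\mathbb P^*}[u]-\lambda\beta',\qquad u\in\mathcal Q,\ \lambda\ge0 .$$

This function is lower semicontinuous, and it is finite exactly when $u\in\mathcal Q(G)$. By (7) and $y\ge1+\log y$,

$$F(u,\lambda)\ge1+\lambda(\beta-\beta')-\mathrm{KL}(\mathbb P^*\|G). \tag{8}$$

Hence $\lambda$ is bounded on each sublevel set. Since $F(u,\lambda)\ge F(u,0)-\lambda\beta'$, Lemma 1 shows that $u$ is bounded there too. So $F$ has a minimizer $(u',\lambda')$.

Put $\mathbb P'=e^{u'+\lambda'I_{A_j}}G$. The first-order conditions in $u$ say that $\mathbb P'$ is a probability distribution with the same first two moments as $\mathbb P^*$. The condition in $\lambda$ says that $\mathbb P'\{A_j\}\ge\beta'$, with equality if $\lambda'>0$. Therefore, by (8),

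$$\mathrm{KL}(\mathbb P'\|G)=\mathbb E_{\mathbb P^*}[u']+\lambda'\beta'=1-F(u',\lambda')\le\mathrm{KL}(\mathbb P^*\|G).$$

The quadratic $\log(dG/d\mathbb P_0)$ has the same mean under $\mathbb P'$ and $\mathbb P^*$. Adding this mean to both sides gives $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\mathrm{KL}(\mathbb P^*\|\mathbb P_0)\le d$. Thus $\mathbb P'\in\mathcal D$ and $\mathbb P'\{A_j\}>\alpha$, so $x_j$ is infeasible. ∎

**Remark 2** Once the first two moments are fixed, $\mathrm{KL}(\mathbb P\|\mathbb P_0)$ equals a constant minus the differential entropy of $\mathbb P$. We can apply Theorem 2 to each pair of moments and intersect the resulting sets. Convexity therefore also holds for confidence sets defined by a restriction on the first two moments and a lower bound on the entropy, with no nominal distribution.

## 3.3 Consequences and Limits

The proof of Theorem 2 yields a cutting plane from a single normal distribution.

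**Corollary 1** *In the setting of Theorem 2, let $\bar x$ be infeasible, with $C(\bar x)$ of positive volume. Let $G$ be the distribution constructed in Step 1 at $\bar x$. If $x\mapsto G\{C(x)\}$ is differentiable at $\bar x$ with gradient $\omega$, then $\omega^\top(x-\bar x)\ge0$ for every feasible $x$.*

*Proof:* Suppose that $\omega^\top(x_0-\bar x)<0$. For small $\varepsilon>0$, the point $x_1=\bar x+\varepsilon(\bar x-x_0)$ satisfies $G\{C(x_1)\}>G\{C(\bar x)\}$. So (6) fails for $j=1$ and $u=0$, and it must hold for $j=0$. Steps 2 and 3 show that $x_0$ is infeasible. ∎

For two-sided constraints, the coefficients of $\xi$ may also be decisions. The corresponding results for a known normal distribution and for moment information alone are due to Lubin et al. [15] and Xie and Ahmed [20].

**Corollary 2** *Use the KL divergence with $\mathbb P_0=\mathcal N(\mu,\Lambda)$, and let $\gamma_2\ge1$ and $\alpha\le1/2$. Then the set of $(a,l,r)$ with $\inf_{\mathbb P\in\mathcal D_3}\mathbb P\{l\le a^\top\xi\le r\}\ge1-\alpha$ is convex.*

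*Proof:* We may assume that $\mu=0$ and $\Lambda=I$. Then $\mathcal D_3$ is invariant under orthogonal maps, so the constraint reads $(\|a\|,l,r)\in\mathcal K$, where

$$\mathcal K=\Big\{(s,l,r):\ s\ge0,\ \inf_{\mathbb P\in\mathcal D_3}\mathbb P\{l\le s\xi_1\le r\}\ge1-\alpha\Big\}.$$

This is a cone, and its slice at $s=1$ is convex by Theorem 2. Its slice at $s=0$ is $\{l\le0\le r\}$, and adding such a point only widens an interval. Hence $\mathcal K$ is convex. Since $\mathbb P_0\in\mathcal D_3$ and $\alpha\le1/2$, every point of $\mathcal K$ has $l\le0\le r$. So $\mathcal K$ is preserved when $s$ decreases toward zero, and the claim follows from convexity of the norm. ∎

Without moment constraints, [9, Theorem 2] and Prékopa's theorem give convexity for every superlinear $\phi$ and every log-concave $\mathbb P_0$. The next proposition, proved in Appendix C, shows that this is false under $\mathcal D_3$.

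**Proposition 3** *Let $K=n=1$ and $C(x)=[x-b,x+b]$, and let $\mu$ and $\Lambda$ be the mean and variance of $\mathbb P_0$. In each of the following cases, there are $b,d,\gamma_1>0$ and $\gamma_2>1$ for which the DCC under $\mathcal D_3$ has a nonconvex feasible set:*

*(i) the divergence is KL, $\mathbb P_0$ is uniform on $[-1,1]$, and $\alpha\in(0,1)$;*

*(ii) $\phi(t)=(t-1)^2$, $\mathbb P_0=\mathcal N(0,1)$, and $\alpha\in(1/2,1)$.*

# 4 Conclusion

We studied DCCs that use moment and density information together. For superlinear divergences and under (A1) and (A2), they remain classical chance constraints once the nominal distribution is perturbed along with the risk level. For KL balls around normal distributions, jointly convex constraints give convex feasible sets at every risk level and radius. We have not bounded the running time of a method based on Corollary 1, which requires multivariate normal integrals. We also leave open which other divergences give convexity around a normal distribution at small risk levels.

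## Appendix A Proof of Lemma 2

*Proof:* We represent $w(r)-w(l)$ as an integral over $A=[l,r]^c$ and apply the Cauchy–Schwarz inequality. By reflection, we may assume that $l=-s$ with $s\ge|r|$ and $s>0$. Put

$$L=r+s\in(0,2s],\qquad \delta=\frac{s^2-r^2}{2}\in\Big[0,\frac{s^2}2\Big],\qquad q=\rho(r)Q=r+se^\delta=L+s(e^\delta-1).$$

In particular, $Q>0$. Define the positive numbers

$$M_k=\int_0^\infty y^ke^{-ry-y^2/2}\,dy\quad(k=0,1,2),\qquad N=\int_0^\infty e^{-sy-y^2/2}\,dy .$$

Integration by parts gives $M_1=1-rM_0$ and $M_2=M_0-rM_1$. Substituting these into $M_1^2\le M_0M_2$ gives $M_1\le M_0^2$. Clearly also $N\le M_0$ and $N\le1/s$.

**(Representation)** Let

$$\nu=\frac{M_0+N}{L+\delta M_1/M_0}>0,\qquad \beta=\frac{\nu\delta}{M_0}\ge0,$$

so that $M_0+N-\beta M_1=\nu L$. On $A$, define

$$v(y)=\begin{cases}\big(1-\beta(y-r)\big)/\rho(r),&y>r,\\ 1/\rho(l),&y<l,\end{cases}\qquad g(y)=yv(y)-v'(y).$$

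Direct integration gives

$$\int_Av\rho\,dy=M_0+N-\beta M_1=\nu L,\qquad \int_Ayv\rho\,dy=1-\beta(M_2+rM_1)-1=-\nu\delta .$$

These equal $\nu\int_l^r1\,dy$ and $\nu\int_l^ry\,dy$. Since $w'$ is affine, it follows that $\int_Aw'v\rho\,dy=\nu(w(r)-w(l))$. Now $g\rho=-(v\rho)'$, and $v\rho$ tends to $1$ at both $l$ and $r$. Integration by parts therefore gives

$$\int_Awg\rho\,dy=(1+\nu)\big(w(r)-w(l)\big).$$

Expanding $g^2$ and integrating the term $-y(v^2)'\rho$ by parts gives

$$\int_Ag^2\rho\,dy=Q+\int_A\big(v^2+v'^2\big)\rho\,dy=Q+\frac{E}{\rho(r)},$$

where $E=Ne^\delta+M_0-2\beta M_1+\beta^2(M_0+M_2)$. By the Cauchy–Schwarz inequality, the lemma follows once we show that

$$E<(2\nu+\nu^2)\,q. \tag{9}$$

**(Estimate)** Using $L\le2s$, $N\delta\le s/2$, $M_1\le M_0^2$ and $N\le M_0$, we have

$$\frac N\nu=\frac{NL+N\delta M_1/M_0}{M_0+N}\le\frac{2sN+sM_0/2}{M_0+N}\le\frac{5s}4 .$$

Also $E=N(e^\delta-1)+\nu L-\beta M_1+\beta^2(M_0+M_2)$. So (9) follows from

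$$\beta^2(M_0+M_2)<\nu\Big(L+\tfrac34s(e^\delta-1)\Big)+\nu^2q. \tag{10}$$

**Case 1: $r\ge0$.** Here $M_2\le M_0$. Since $\nu\le2M_0/L$, the left-hand side of (10) is at most $2\nu^2\delta^2/M_0\le4\nu\delta^2/L$. Using $L\ge s$, $3e^\delta\ge3e\delta\ge8\delta$ and $s^2\ge2\delta$, we get

$$L\Big(L+\tfrac34s(e^\delta-1)\Big)\ge\frac{s^2(1+3e^\delta)}4>2s^2\delta\ge4\delta^2 .$$

This proves (10).

**Case 2: $r<0$.** Inserting $e^{|r|y}\ge1+|r|y+r^2y^2/2$ in the definition of $M_0$ gives $M_0\ge1+|r|+r^2/2$. Hence

$$M_0+M_2=(2+r^2)M_0+|r|\le2M_0^2,$$

and the left-hand side of (10) is at most $2\nu^2\delta^2$. On the other hand,

$$q=\int_{|r|}^s(1+y^2)e^{(y^2-r^2)/2}\,dy\ \ge\ \int_{|r|}^s2ye^{(y^2-r^2)/2}\,dy=2(e^\delta-1)\ge2\delta^2 .$$

The last step uses $e^\delta-1-\delta^2\ge\delta(1-\delta/2+\delta^2/6)\ge0$. Since $\nu L>0$, (10) follows. ∎

## Appendix B Proof of Lemma 3

*Proof:* The functions $ge^{-\kappa\|\xi\|^2}$ and $he^{-\kappa\|\xi\|^2}$ are bounded and lower semicontinuous, so they are increasing limits of bounded continuous functions. Passing to minorants with positive integrals, we may assume that $g$ and $h$ are continuous. Replacing $h$ by $\min\{h,R\}$ for a large $R>0$, we may also assume that $h\le R$.

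Let $\mathcal G=\{(m,\Sigma):m\in\mathbb R^K,\ 0\preceq\Sigma\preceq I\}$, and let $\bar g$ and $\bar h$ be the integrals of $g$ and $h$ under $\mathcal N(m,\Sigma)$. They are continuous on $\mathcal G$ by dominated convergence. Put $g_0=\bar g(0,I)>0$ and

$$W(m,\Sigma)=\bar h-\frac{R}{g_0^2}(\bar g-g_0)^2-\varepsilon\big(\|m\|^2+2\operatorname{tr}\Sigma\big),$$

where $\varepsilon>0$ is so small that $W(0,I)>0$. Since $W\le R-\varepsilon\|m\|^2$, it attains a positive maximum at some $(m,\Sigma)\in\mathcal G$. At this point $\bar h>0$ and $(\bar g-g_0)^2<g_0^2$, so $\bar g>0$ as well. It remains to show that $\operatorname{rank}\Sigma\le1$.

Suppose that $\operatorname{rank}\Sigma\ge2$, and let $v$ be a unit vector in the range of $\Sigma$. The pair $(m+av,\Sigma-tvv^\top)$ lies in $\mathcal G$ for all real $a$ and all small $t\ge0$. The corresponding normal distributions have densities on the common affine space $m+\operatorname{range}\Sigma$. These densities are smooth in $(a,t)$ and are annihilated by the operator $T=\partial_t+\frac12\partial_a^2$. The growth bound permits differentiation under the integral, so $T\bar g=T\bar h=0$.

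The value of $\partial_a\bar g$ at $(a,t)=(0,0)$ is linear in $v$. Since the rank is at least two, we can choose $v$ so that this value vanishes. Then, at $(0,0)$,

$$TW=-\frac R{g_0^2}(\partial_a\bar g)^2-\varepsilon(1-2)=\varepsilon>0 .$$

But maximality gives $\partial_tW\le0$ and $\partial_a^2W\le0$, a contradiction. ∎

## Appendix C Proof of Proposition 3

*Proof:* In both cases the feasible set is symmetric about $0$. It suffices to show that $0$ is infeasible and some other point is feasible.

(i) Let $q=\alpha/2$, $b=1-q$ and

$$d_0=\alpha\log\frac\alpha q+(1-\alpha)\log\frac{1-\alpha}{1-q}.$$

Take $d=d_0+\varepsilon$, $\gamma_1=\varepsilon$ and $\gamma_2=3$, with $\varepsilon>0$ small. Since $\Lambda=1/3$, the second moment constraint holds for every distribution on $[-1,1]$.

At $x=0$, the violation set consists of two symmetric tails of total nominal probability $q$. Spread a mass slightly larger than $\alpha$ uniformly over them, and the rest uniformly over $C(0)$. This distribution lies in $\mathcal D_3$, so $0$ is infeasible.

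At $x=q$, the violation set within $[-1,1]$ is $A=[-1,2q-1)$. The distribution $\mathbb P^\circ=\alpha\mathbb P_0\{\cdot\mid A\}+(1-\alpha)\mathbb P_0\{\cdot\mid A^c\}$ has mean $-\alpha/2$. Suppose that $\mathbb P\in\mathcal D_3$ and $\mathbb P\{A\}>\alpha$. Then $\mathbb E_{\mathbb P}[\log(d\mathbb P^\circ/d\mathbb P_0)]\ge d_0$, and hence $\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le\varepsilon$. Pinsker's inequality gives $|\mathbb E_{\mathbb P}[\xi]+\alpha/2|\le\sqrt{2\varepsilon}$. For small $\varepsilon$, this contradicts $|\mathbb E_{\mathbb P}[\xi]|\le\sqrt{\varepsilon/3}$. So $q$ is feasible.

(ii) Let $b$ be large, $q=\mathbb P_0\{|\xi|>b\}$, $d=1/q-1$ and $\gamma_1=1$. Choose $\gamma_2$ larger than the second moment of $\mathbb P_0\{\cdot\mid|\xi|>b\}$. This conditional distribution then lies in $\mathcal D_3$, so $0$ is infeasible.

Let $c=\alpha-1/2$, $A=C(cb)^c$ and $B=\{\xi>(1+c)b\}$. Pointwise,

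$$\xi\le(1+c)b-2bI_A+2\xi I_B .$$

Suppose that $\mathbb P\in\mathcal D_3$ and $\mathbb P\{A\}>\alpha$. Since $\mathbb E_0[(d\mathbb P/d\mathbb P_0)^2]\le1/q$, the Cauchy–Schwarz inequality gives

$$\mathbb E_{\mathbb P}[\xi]\le-cb+2\sqrt{\mathbb E_0[\xi^2I_B]/q}.$$

The square root tends to zero as $b\to\infty$. For large $b$, this contradicts $|\mathbb E_{\mathbb P}[\xi]|\le1$. So $cb$ is feasible. ∎
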